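# How Far from Nested Are the Optimal Outliers of Robust PCA?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Outlier robust PCA removes the $k$ columns of a matrix whose removal gives the smallest rank $r$ approximation error. A column that is an outlier for one value of $k$ need not be an outlier for the next. We determine how irregular this behavior can be, and study the cost of replacing it with a single ranking of the columns. For every $r\ge1$, any sequence of column subsets, one of each size below $n-r$, is the sequence of unique optima of some $n\times n$ matrix. Nevertheless, a ranking can be computed in polynomial time so that, for every $k$, removing its first $2(r+1)k$ columns is at least as accurate as optimally removing $k$ columns. A randomized variant needs at most $(r+1)(k+2)$ columns in expectation. With no limit on running time, the best factor that can be guaranteed for large $k$ is exactly 2 when $r=1$. It is below 4 for every rank, and approaches 4 faster than any power of $1/r$.

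## 1. Introduction

Principal component analysis (PCA) approximates the columns of an $m\times n$ matrix $X$ by a subspace of dimension $r$. A few atypical columns can move this subspace considerably, and the robust variant considered here discards $k$ columns before computing it. Shah et al. (Ref. 1) find the optimal columns by running $A^*$ on the subset graph. Its nodes are column subsets, and each edge adds one column.

Their first experiment follows ten points in the plane as $k$ increases. The principal direction switches, and points that were outliers become non-outliers. Thus, the optimal nodes do not lie on one path of the graph. On the other hand, a method that assigns an outlier score to each column, with the cutoff left to the user, is committed to one path. This raises two questions. Which sequences of optimal nodes are possible? And how closely can one path follow all of them?

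We show that every sequence is possible, already for $r=1$, if $m$ may be as large as $n$. The rank becomes a restriction when the optima are required to win by a large factor. Any $r+1$ subsets of different sizes can do so, if additional columns are allowed, but $r+2$ disjoint subsets cannot.

For the second question we count how many columns a ranking must remove to match the optimal error with $k$ outliers. For $r=1$ there is a sharp threshold at $2k$. Every matrix has a ranking that needs only $2k+o(k)$ columns, simultaneously for all $k$, and a randomized polynomial time algorithm finds one. For each $c<2$ there are points in the plane on which every ranking, cut after $ck$ columns, has an arbitrarily large error ratio for some $k$. At rank $r$ the smallest factor $c_r$ that suffices to match the optimum satisfies

$$r^{-O(r)}\ \le\ 4-c_r\ \le\ 2^{-\Omega(r^{1/3})}\qquad(r\to\infty).$$

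Section 2 defines the problem and reviews related work. Section 3 develops three tools. The possible sequences of optima are studied in Section 4. The ranking algorithm is described in Section 5, and the bounds on $c_r$ are proved in Section 6.

## 2. The Problem Being Addressed

Let $x_1,\dots,x_n$ be the columns of $X$, let $[n]=\{1,\dots,n\}$, and assume $1\le r<m$. We write $X_P$ for the submatrix with columns in $P$. For an $m\times r$ matrix $V$ with orthonormal columns define the squared distance $d(x,V)=\|x-VV^Tx\|^2$. The error of an outlier set $Q$ and the optimal error are

$$e(Q)=\min_V\sum_{i\notin Q}d(x_i,V),\qquad e_k=\min_{|Q|=k}e(Q).$$

If $P$ is the complement of $Q$, then $e(Q)$ is the sum of all but the $r$ largest eigenvalues of $X_PX_P^T$. It does not increase when $Q$ grows. We fix a matrix $V^{(k)}$ that attains $e_k$.

A *ranking* $\pi$ is an ordering of the columns. We write $\pi[t]$ for its first $\lfloor t\rfloor$ columns, or all of them if $t>n$. Define

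$$t_k=\min\{t: e(\pi[t])\le e_k\}.$$

A factor $c$ is *achievable* at rank $r$ if there is a constant $b=b(c,r)$ such that every matrix has a ranking with $t_k\le ck+b$ for all $k$. The *price of ranking* $c_r$ is the infimum of the achievable factors.

Two natural rankings from Ref. 1 give no finite factor. Take $r=1$, the columns $(n^2,0)$ and $(n,0)$, and $n-2$ copies of $(0,1)$. Then $e_2=0$. Greedily minimizing the error removes the copies of $(0,1)$ first. Leverage scores computed from the two singular vectors put $(n,0)$ last. In both cases $t_2\ge n-2$.

### 2.1. Previous approaches

The following algorithms take $k$ as input. Besides the search of Ref. 1, there is an exact algorithm that solves $n^{O(m^2)}$ instances of ordinary PCA (Ref. 2). Bhaskara and Kumar (Ref. 3) obtain error $(1+\epsilon)e_k$ in polynomial time. They remove only $(1+\delta)k$ columns, but enlarge the rank to $O(r\epsilon^{-6}(\log(n/k)+1/\delta))$. Ref. 4 assumes that the non-outliers carry a sufficient share of the total error. Ref. 5 constructs robust coresets with an overhead of $\tilde O(rk/\epsilon)$ columns, and obtains error $(1+\epsilon)e_k$ in time exponential in $k$. We are not aware of an earlier polynomial time ranking that keeps the rank at $r$ and matches every $e_k$ with $O(rk)$ removals.

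The closest work on nested solutions is by Chrobak, Kenyon, Noga and Young (Ref. 6). They define the analogous size factor for the $k$-median problem, and show that it equals 4 through the online bidding problem. Their doubling argument gives $c_r\le4$ immediately. Their lower bound uses arbitrarily many disjoint optima, and Theorem 2 shows that a fixed rank cannot support these with large margins. The dependence on the rank therefore requires other constructions. Our rank one example has the rent-or-buy structure of Ref. 7.

Theorem 1 is in the spirit of Cover and Van Campenhout (Ref. 8), who showed that all monotone orderings of measurement subsets occur in Gaussian classification. Their result does not concern the PCA error.

Several ingredients of our algorithm are known. Bounds such as Claim 2 are called sensitivity bounds. A total of $O(r)$ follows from Ref. 9, and Ref. 10 computes individual sensitivities. We include a proof because the exact constant is needed. We also use peeling (Ref. 11), Fedorov's exchange method (see Ref. 12), the potential of volume sampling (Ref. 13), and random removal of suspected outliers (Ref. 14).

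## 3. The Main Tools

### 3.1. Building a matrix row by row

We write $\sigma_q$ for the $q$th largest singular value.

**Claim 1.** *Let $\Gamma>1$, and for $q=0,\dots,n-1$ let $P_q\subseteq[n]$ satisfy $|P_q|>q$. There is a nonsingular $n\times n$ matrix $C$ such that, for each $q$,*

$$\sigma_{q+1}(C_P)>\Gamma\,\sigma_{q+1}(C_{P_q})\quad\text{whenever }|P|=|P_q|,\ P\ne P_q. \tag{1}$$

*If $P_0=[n]$, the columns of $C$ can be taken to have unit length.*

**Proof.** Suppose $q$ rows have been constructed, every $q$ columns are independent, and (1) holds for all indices below $q$. We look for a row $h$ that vanishes on $P_q$ and gives rank $q+1$ to every other set $P$ of the same size.

For a single $P$, take $i\in P\setminus P_q$ and let $h$ be the indicator of $i$. Then column $i$ and any $q$ other columns of $P$ form a nonzero minor. This minor is linear in $h$. Therefore, among the rows vanishing on $P_q$, those that fail for $P$ lie in a proper subspace, and some $h$ works for all $P$.

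Append $\eta h$ with $\eta>0$ small. The earlier strict inequalities persist by continuity. The new ones hold because their right side is zero and their left side is positive. A further small perturbation makes every $q+1$ columns independent.

If $P_0=[n]$, condition (1) is empty for $q=0$. In that case start with a row of ones, and normalize the columns after each change. Normalization is then a small change that preserves all ranks. ∎

### 3.2. Bounding one distance by other distances

Put $N=r+1$. For a list $T$ of vectors, with repetitions allowed, let $w(T)$ be the sum of the Gram determinants of its sublists of length $N$. Equivalently, $w(T)=E_N(\lambda)$, where $E_N$ is the elementary symmetric polynomial and $\lambda_1\ge\dots\ge\lambda_m$ are the eigenvalues of $B=\sum_{y\in T}yy^T$.

**Claim 2.** *If $w(T)>0$, then for every $x$ and $V$,*

$$d(x,V)\le\Big(\frac{w(T+x)}{w(T)}-1\Big)\sum_{y\in T}d(y,V). \tag{2}$$

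*Also, if $y_1,\dots,y_p$ and $V_1,\dots,V_p$ satisfy $d(y_j,V_j)>0$ for all $j$, then*

$$\sum_{j=1}^p\frac{d(y_j,V_j)}{\sum_{i=1}^pd(y_i,V_j)}\le r+1. \tag{3}$$

**Proof.** Let $\tau=\sum_{a>r}\lambda_a>0$, and obtain $\bar B$ from $B$ by capping its eigenvalues at $\lambda_{r+1}$. The matrix $M=B-\bar B+\tau I$ has eigenvalues $\mu_a=\lambda_a+\tau-\min(\lambda_a,\lambda_{r+1})$. Put $\Pi=I-VV^T$. For a unit vector $u$ in the range of $\Pi$,

$$\sum_{y\in T}d(y,V)=\operatorname{trace}\{\Pi(B-\bar B)\}+\operatorname{trace}\{\Pi\bar B\}\ge u^T(B-\bar B)u+\tau=u^TMu.$$

Here we used that the $m-r$ smallest eigenvalues of $\bar B$ sum to $\tau$. Taking $u$ parallel to $\Pi x$, the Cauchy–Schwarz inequality gives

$$d(x,V)=(u^Tx)^2\le x^TM^{-1}x\,\sum_{y\in T}d(y,V). \tag{4}$$

Let $\lambda_{-a}$ be $\lambda$ without its $a$th entry. Its entries other than the $r$ largest sum to $\mu_a-\lambda_a$, and every choice of $r+1$ entries includes one of them. Hence

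$$w(T)=\lambda_aE_r(\lambda_{-a})+E_{r+1}(\lambda_{-a})\le\mu_aE_r(\lambda_{-a}).$$

Let $\xi_a$ be the coordinates of $x$ in the eigenbasis of $B$. The rank-one update formula for the characteristic polynomial gives

$$w(T+x)-w(T)=\sum_a\xi_a^2E_r(\lambda_{-a})\ge w(T)\,x^TM^{-1}x.$$

Together with (4) this proves (2).

Inequality (3) is trivial for $p\le r+1$. Otherwise we may assume by continuity that $T=(y_1,\dots,y_p)$ has rank above $r$. By (4), the left side of (3) is at most $\sum_a\lambda_a/\mu_a$. Each of the first $r$ terms is at most 1, and the others sum to 1. ∎

### 3.3. A test for reaching the optimal error

**Claim 3.** *Put $d_i=d(x_i,V^{(k)})$. Suppose $\theta>0$, $d_i\le\theta$ for all $i\notin D$, and $\sum_{i\in D}\min(1,d_i/\theta)\ge k$. Then $e(D)\le e_k$.*

**Proof.** Let $Q$ be the optimal set associated with $V^{(k)}$. Then

$$\sum_{i\in Q}d_i\le k\theta+\sum_{i\in D}\max(d_i-\theta,0)\le\sum_{i\in D}d_i.$$

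Therefore $e(D)\le\sum_{i\notin D}d_i\le\sum_{i\notin Q}d_i=e_k$. ∎

## 4. The Possible Sequences of Optima

**Theorem 1 (The Universality Theorem).** *Let $(k_j,r_j)$ be pairs of positive integers whose sums $k_j+r_j$ are distinct and smaller than $n$. Let $Q_j\subseteq[n]$ be arbitrary sets with $|Q_j|=k_j$. There is an $n\times n$ matrix, with columns of equal length, such that each $Q_j$ is the unique optimal set of $k_j$ outliers at rank $r_j$.*

In particular, for fixed $r$ the optima for $k=1,\dots,n-r-1$ can be prescribed freely. For larger $k$ every set has error zero. Similarly, for fixed $k$ the optima at the ranks $1,\dots,n-k-1$ can be prescribed freely.

**Proof.** For $q=n-k_j-r_j$ let $P_q$ be the complement of $Q_j$. For all other $q$, including $q=0$, let $P_q=[n]$. Take $C$ from Claim 1 with $\Gamma=n$ and unit columns. Since $\|C\|_2^2\le n$, there is a matrix $X$ with $X^TX=nI-C^TC$.

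Fix $j$ and the corresponding $q$. If $|Q|=k_j$ and $P$ is its complement, the error at rank $r_j$ is the sum of the $q$ smallest eigenvalues of $nI-C_P^TC_P$:

$$e(Q)=\sum_{a\le q}\big(n-\sigma_a^2(C_P)\big)=qn-|P|+\sum_{a>q}\sigma_a^2(C_P).$$

The last sum is at most $n\sigma_{q+1}^2(C_{P_q})$ when $P=P_q$. By (1) it is larger than this for every other $P$. ∎

This freedom is not shared by all least squares problems with outliers. Suppose a mean is fitted instead of a subspace, so that the error is the sum of pairwise squared distances in $P$ divided by $|P|$. The retained sets $\{1,5\}$, $\{1,2,6\}$, $\{1,3,4,6\}$, $\{1,2,3,4,5\}$ cannot all be unique optima. With $\gamma_i=\|x_i-x_5\|^2-\|x_i-x_6\|^2$, exchanging 5 and 6 in the first and last sets gives $2\gamma_1+\gamma_2+\gamma_3+\gamma_4<0$. The middle two give the opposite inequality.

The optima in Theorem 1 may win very narrowly. We say that $Q$ has *margin* $\Gamma>1$ if $e(Q)>0$ and every other set of the same size has error at least $\Gamma e(Q)$.

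**Theorem 2 (The Margin Theorem).** *Fix the rank $r$.*

1. *Given any $\Gamma>1$ and at most $r+1$ nonempty sets $Q_j\subseteq[n]$ of different sizes, there is a matrix in which they all have margin $\Gamma$. It has $r+1$ rows, and additional columns besides those indexed by $[n]$.*
2. *If $p>r+1$ disjoint nonempty sets have margin $\Gamma$ in some matrix, then $\Gamma\le p/(p-r-1)$.*

**Proof.** For Part 1, enlarge $n$ so that it exceeds $r$ and all $|Q_j|$. Apply Claim 1 with the constant $\sqrt{6\Gamma}$, with $P_{|Q_j|-1}=Q_j$, and with $P_q=[n]$ otherwise. Scale $C$ so that $\|C\|_2\le1$. Let $s(R)$ be the least singular value of $C_R$, with $s(\emptyset)=1$. Choose a unit vector $\phi_j$ supported on $Q_j$ with $\|C\phi_j\|=s(Q_j)$. Let $W$ have $r+1$ orthonormal columns whose span contains every $\phi_j$. Using $2n$ copies of $C^T$, define

$$X=W^T\big[\,I\ \big|\ C^T/\sqrt{2n}\ \big|\cdots\big|\ C^T/\sqrt{2n}\,\big].$$

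The error is now a least eigenvalue, and the test vector $W^T\phi_j$ gives $e(Q_j)\le s(Q_j)^2$.

Let $|Q|=|Q_j|$ and $R=Q\cap[n]$. Write a unit vector $\phi$ as $\phi'+\phi''$, where $\phi'$ is its part on $R$. Then

$$s(R)\le\|C\phi'\|+\|\phi''\|\le\|C\phi\|+2\|\phi''\|\le\sqrt6\,\big(\tfrac12\|C\phi\|^2+\|\phi''\|^2\big)^{1/2}.$$

At least half the copies of each additional column lie outside $Q$, so this shows $e(Q)\ge s(R)^2/6>0$. If $Q\ne Q_j$, then $R$ is contained in a subset of $[n]$ of size $|Q_j|$ other than $Q_j$. Hence $s(R)^2>6\Gamma s(Q_j)^2$, as required.

For Part 2, pick a column $y_j$ of each set $Q_j$, and let $V_j$ attain $e(Q_j)$. Exchanging $y_j$ for a column outside $Q_j$ increases the error by at most $d(y_j,V_j)$. Therefore

$$d(y_j,V_j)\ge(\Gamma-1)e(Q_j)\ge(\Gamma-1)\sum_{i\ne j}d(y_i,V_j).$$

Now (3) gives $p(1-1/\Gamma)\le r+1$. ∎

## 5. The Ranking Algorithm

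### 5.1. The algorithm

The algorithm in Fig. 1 does not try to identify the optimal sets. It finds a short list of columns whose total distance from any subspace is large compared with that of every remaining column.

```
Input:  X, r.       Output: a ranking of the columns.
Variants:
  Deterministic: h = 1. T is a subset of S. Candidates are in S \ T.
  Randomized:    h = n. T may repeat columns. Candidates are in S.
Initialization: S = all columns, L = (h+1)(r+1).

1  while rank(X_S) > r (and, if deterministic, |S| > L) do
2     Choose a list T of L columns of S as in Section 5.3.
3     while a candidate x has w(T+x) > (1+1/h) w(T) do
4        Add x to T. Drop the entry that leaves w(T) largest.
5     Deterministic: move all of T from S to the end of the ranking.
      Randomized: move one uniformly random entry of T.
6  Append the rest of S to the ranking.
```

**Fig. 1.** The algorithm for ranking the columns. The value of $k$ is not part of the input.

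### 5.2. Accuracy

**Theorem 3 (The Ranking Theorem).** *Both variants use a number of arithmetic operations polynomial in $m$ and $n$. For every matrix:*

1. *The deterministic variant has $t_k\le2(r+1)k$ for all $k$.*
2. *The randomized variant has $\mathbb E\,t_k\le(r+1)(k+2)$ for all $k$.*
3. *Let $0<\alpha<1$ and $\beta_k=\ln(k(k+1)/\alpha)$. With probability at least $1-\alpha$, the randomized variant satisfies, simultaneously for all $k\ge1$,*
$$t_k\le(r+1)\big(k+\sqrt{2k\beta_k}+2\beta_k+2\big).$$

**Proof.** The running time is treated in Section 5.3. Fix $k$ and write $d(x)=d(x,V^{(k)})$. By (2), when Line 5 is reached,

$$\sum_{y\in T}d(y)\ge h\,d(x)\quad\text{for every candidate }x. \tag{5}$$

Consider the deterministic variant. If it performs fewer than $k$ rounds, the error is zero within $2Nk$ removals. Otherwise let $\theta$ be the largest distance remaining after $k$ rounds. If $\theta=0$ the error is zero. If $\theta>0$, then by (5) each round contributes at least 1 to the sum in Claim 3. This proves Part 1.

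In the randomized variant, let $Y_s\in[0,1]$ be the distance of the column removed in round $s$, divided by the largest distance in $S$ at the start of that round. Once the error is zero, set $Y_s=1$ for all later $s$. By (5),

$$\mathbb E[Y_s\mid\text{earlier rounds}]\ge\mu:=\frac hL=\frac{n}{(n+1)N}.$$

The largest remaining distance never increases. Therefore Claim 3 shows that $Y_1+\dots+Y_t\ge k$ implies $t_k\le t$.

The first such $t$ is a bounded stopping time, at which the sum is below $k+1$. Optional stopping gives $\mathbb E\,t_k\le(k+1)/\mu\le N(k+2)$ for $k<n$. The case $k=n$ is trivial, and Part 2 follows.

For $\lambda\ge0$, the conditional mean of $\exp(-\lambda Y_s)$ is at most $\exp(-\mu(\lambda-\lambda^2/2))$. For $\mu t>k$, Markov's inequality with $\lambda=1-k/(\mu t)$ gives

$$\Pr[t_k>t]\le\exp\big(-(\mu t-k)^2/(2\mu t)\big).$$

Put $z=k+\sqrt{2k\beta_k}+2\beta_k$. If $z>n$ there is nothing to prove. Otherwise $t=\lceil z/\mu\rceil$ is at most $N(z+2)$, and the probability above is at most $\exp(-\beta_k)$. These bounds sum to at most $\alpha$. ∎

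### 5.3. Running time

Each value of $w$ is a coefficient of a characteristic polynomial, up to sign. Counting sublists gives

$$\sum_{y\in T}w(T-y)=(|T|-N)\,w(T). \tag{6}$$

In Line 2, start with $S$ and repeatedly drop the column that leaves $w$ largest, until $N$ columns remain. Then pad the list to length $L$. By (6) the result has $w(T)\ge w(S)/n^N>0$. Every list of length $L$ from $S$ has $w(T)\le L^Nw(S)$. Again by (6), Line 4 multiplies $w(T)$ by at least

$$\Big(1+\frac1h\Big)\frac{L+1-N}{L+1}=1+\frac1{h(L+1)}.$$

Thus, each of the at most $n$ rounds performs $O(hLN\log(nL))$ exchanges.

## 6. The Price of Ranking

We prove the lower bounds in a strong form. Say that $c$ *fails* at rank $r$ if for all $\Gamma\ge1$ and $k_0$ there is a matrix with $r+1$ rows on which every ranking has

$$e(\pi[ck])>\Gamma e_k\quad\text{for some }k\ge k_0.$$

If $c$ fails then no smaller factor is achievable, since $k_0$ can be chosen to absorb the additive constant.

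**Theorem 4 (The Price Theorem).**

1. *$c_1=2$, and every $c<2$ fails at rank 1.*
2. *For every $r\ge1$, $\ c_r\le\min\{r+1,\ 4-(4r+8)^{-(r+2)}\}$.*
3. *If $\ell\ge4$ is an integer and $r+1\ge8\ell^2(\ell+1)$, then every $c<4(1+2^{-\ell})^{-2}$ fails at rank $r$. In particular, $c_r\ge4-2^{3-\ell}$.*

The proof uses four claims. Claim 4 is the lower bound for rank one, and Claim 5 improves on doubling. Claim 6 describes a matrix that is used in Claim 7 to obtain Part 3.

### 6.1. Rank one

**Claim 4.** *Every $c$ with $1<c<2$ fails at rank 1.*

**Proof.** Let $a$ be a large integer, and choose $\delta>0$ with $3a\Gamma\delta^2<1$. Take $a$ horizontal columns $(1,0)$, the vertical columns $(0,\delta^i)$ for $i=1,\dots,a-1$, and $2a$ copies of $(0,\delta^a)$. The error is the smaller of the two sums of squares remaining on the axes. Thus $e_a=0$, and $e_k\le3a\delta^{2k+2}$ for $k<a$.

Suppose a ranking has $e(\pi[ca])=0$, as otherwise $k=a$ proves the claim. Since $ca<2a$, this prefix contains all horizontal columns. Let $t\le ca$ be the position of the last of them, and put $k=\max(k_0,t-a+1)$. For large $a$ we have $k<a$. We also have $ck<t$, because $ck_0<a\le t$ and

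$$c(t-a+1)-t\le c\,(1-(2-c)a)<0.$$

So $\pi[ck]$ misses a horizontal column, and contains at most $t-a<k$ vertical columns. Its error is at least $\delta^{2k}>\Gamma e_k$. ∎

### 6.2. Improving on doubling

**Claim 5.** *Let $\rho=1/(2r+4)$ and $\kappa=\rho^{r+2}$. Every matrix has a ranking with $t_k\le(4-2^{-r}\kappa)k+r+2$ for all $k$.*

**Proof.** Build the ranking in phases $j=0,1,\dots$, as long as $2^j\le n$, and then append the unused columns. Put $V_j=V^{(2^j)}$. Phase $j$ repeatedly removes the remaining column farthest from $V_j$, until the error is at most $e_{2^j}$. By Claim 3 it removes $2^j-s_j$ columns for some $s_j\ge0$. We show that any $r+2$ consecutive phases $a,\dots,a+r+1$ save a total of

$$s:=\sum_{j=a}^{a+r+1}s_j>\kappa2^a-r-2. \tag{7}$$

Suppose not. Then each of these phases is nonempty. Let $\theta_j>0$ be the distance $d(x,V_j)$ of the last column removed in phase $j$. Just before this removal, the sum in Claim 3 is below $2^j$. The columns of phase $j$ contribute $2^j-s_j-1$ to it. Therefore, at most $(s_j+1)/\kappa$ columns from earlier phases have $d(x,V_j)\ge\kappa\theta_j$.

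With $i$ and $j$ restricted to the chosen phases,

$$\sum_{j>i}\frac{s_j+1}{\kappa}\le\frac{s-s_i+r+1}{\kappa}<2^i-s_i.$$

So phase $i$ contains a column $y_i$ with $d(y_i,V_j)<\kappa\theta_j$ for all $j>i$. By the order of removal, $d(y_j,V_j)\ge\theta_j$, and $d(y_i,V_j)\le\theta_j$ for $i>j$. It follows that

$$\sum_{i\ne j}\rho^{i-j}d(y_i,V_j)\le\theta_j\Big(\sum_{q\ge1}\rho^q+\kappa\sum_{q=1}^{r+1}\rho^{-q}\Big)\le\frac{2\theta_j}{2r+3}<\frac{d(y_j,V_j)}{r+1}.$$

Apply (3) to the $r+2$ vectors $\rho^{i/2}y_i$. Every term exceeds $(r+1)/(r+2)$, a contradiction. This proves (7).

Given $k\ge1$, choose $J$ with $k\le2^J<2k$. If $2^J>n$ then $t_k<2k$. Otherwise, (7) with $a=J-r-1$ gives

$$t_k\le2^{J+1}-\kappa2^{J-r-1}+r+2\le(4-2^{-r}\kappa)k+r+2.$$

If $J<r+1$, the first inequality holds without any saving. ∎

### 6.3. A matrix with many incompatible solutions

The construction has levels. Each level offers $2^\ell$ solution sizes using only $\ell+1$ dimensions, and changing between solutions within a level is expensive. Dimensions are reused by levels that are far apart.

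Let $\ell,r,c$ be as in Part 3, with $c>0$, and fix $\Gamma$ and $k_0$. Put $p=8\ell^2$ and $c'=c(1+2^{-\ell})^2<4$. Let $J$ be a large integer depending only on $c'$ and $\ell$. Define

$$z_j=z_1\Big(1+\frac1{4\ell}\Big)^{j-1},\qquad\Delta_j=z_{j+1}-z_j=\frac{z_j}{4\ell},$$

where $z_1\ge k_0$ is chosen to make all the multiplicities below integers. Put $b_i=2^{-i}$ for $1\le i\le\ell$, and $b_i=0$ for $\ell<i\le2\ell$. Write $b(I)=\sum_{i\in I}b_i$. For small $\epsilon,\delta>0$ define

$$a_i=i\,\epsilon^{1-b_i},\qquad u(a)=(1,a,\dots,a^\ell)^T.$$

Split $\mathbb R^{r+1}$ into $p$ coordinate blocks of dimension $\ell+1$ and some leftover coordinates. *Level* $j$, for $1\le j\le J+p$, lies in block $j\bmod p$ and consists of:

- $2\ell$ *clusters*, where cluster $i$ has $(4+b_i)\Delta_j$ copies of $\delta^{j-p+1/2}u(a_i)$;
- $6z_j$ copies of $\delta^ju(0)$.

Each leftover coordinate receives $6z_J$ copies of its unit vector. Level $j$ has at most $9z_j$ columns, and $n$ does not depend on $\epsilon$ or $\delta$. The error is the least eigenvalue of a block diagonal matrix.

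A set $I$ of $\ell$ clusters of level $j$ has total size $z_j+b(I)\Delta_j$. We call these numbers the *bids* of level $j$. They divide $[z_j,z_{j+1})$ into $2^\ell$ equal parts, so consecutive bids differ by a factor of at most $1+2^{-\ell}$.

The *value* of a column set $D$ at level $j$ depends on the clusters of that level that lie entirely in $D$. It is zero if there are fewer than $\ell$, their total size if there are exactly $\ell$, and the top bid of the level if there are more. The value of $D$ is the maximum over all levels.

**Claim 6.** *The numbers $\epsilon,\delta$ can be chosen with the following property. For each bid $v$ of a level $j\le J$ there is an integer $k\in[v,(1+2^{-\ell})v]$ such that every set $D$ with $|D|<6z_j$ and value below $v$ has $e(D)>\Gamma e_k$.*

**Proof.** For $|I|=\ell$ let $\psi_I$ be the normalized coefficient vector of the polynomial $\prod_{i\notin I}(y-a_i)$. It is orthogonal to $u(a_i)$ for $i\notin I$. Put $\omega_I=(\psi_I^Tu(0))^2$. As $\epsilon\to0$ the normalizing factor tends to 1, so $\omega_I$ has order

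$$\epsilon^{2(\ell-b([2\ell])+b(I))}.$$

Fix $\epsilon$ so that the $a_i$ are distinct and $\omega_{I'}>n\Gamma\omega_I$ whenever $b(I')<b(I)$. The remaining estimates are for $\delta\to0$.

Let $v=z_j+b(I)\Delta_j$. Remove the clusters $I$ of level $j$ and all lower levels in its block, and let $k$ be the number of columns removed. Since $(1+1/(4\ell))^p\ge4^\ell$, these lower levels have at most $9z_j/(4^\ell-1)\le2^{-\ell}z_j$ columns. Higher levels in the block have squared lengths $O(\delta^{2j+1})$. The test vector $\psi_I$ therefore gives

$$e_k\le\delta^{2j}(n\omega_I+o(1)).$$

Now consider $D$. At each of the levels $j+1,\dots,j+p-1$, at least $\ell+1$ clusters keep a column. These span their block by the Vandermonde determinant, so its least eigenvalue is $\Omega(\delta^{2j-1})$. Each leftover coordinate keeps a unit vector.

For the block of level $j$, either the same bound $\Omega(\delta^{2j-1})$ applies, or $D$ contains exactly $\ell$ clusters $I'$ with $b(I')<b(I)$. In the second case a copy of $\delta^ju(0)$ remains. The least eigenvalue of the block, divided by $\delta^{2j}$, is then at least that of

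$$u(0)u(0)^T+\delta^{1-2p}\sum_{i\notin I'}u(a_i)u(a_i)^T.$$

The kernel of the sum is spanned by $\psi_{I'}$, so this eigenvalue tends to $\omega_{I'}>n\Gamma\omega_I$. Hence $e(D)>\Gamma e_k$ for small $\delta$. There are finitely many pairs $(v,D)$, so one $\delta$ serves all of them. ∎

The last step adapts the lower bound argument for online bidding in Ref. 6.

**Claim 7.** *If $J$ is large enough, every ranking of this matrix has $e(\pi[ck])>\Gamma e_k$ for some $k\ge k_0$.*

**Proof.** Suppose some ranking has no such $k$. For $v$ and $k$ as in Claim 6 we have $ck<4v<6z_j$. So the ranking reaches value at least $v$ within $c(1+2^{-\ell})v$ columns.

Let $v_0<v_1<\cdots$ be the positive values taken by its prefixes. At the moment $v_i$ is first reached, let $S_i$ be the total size of the complete clusters in the prefix, counting only levels up to that of $v_i$. Then $S_i\ge v_i$. Using the bid $z_1$, and the next bid above $v_{i-1}$, we get

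$$S_0\le c'z_1,\qquad S_i\le c'v_{i-1}\quad\text{as long as }v_{i-1}<z_J.$$

In this range $R_i=S_i/v_i$ lies in $[1,4)$, and $v_i\le4^{i+1}z_1$. The number of steps in the range therefore tends to infinity with $J$. There are two kinds of steps.

If $v_i$ and $v_{i-1}$ belong to the same level $j$, one more cluster of that level has been completed. Then $S_i-S_{i-1}\ge4\Delta_j\ge4(v_i-v_{i-1})$, which gives $R_i\ge R_{i-1}$. Since $v_i$ is now the top bid of its level, two such steps cannot be consecutive.

If $v_i$ belongs to a higher level, that level has just reached exactly $\ell$ clusters. Then $S_i\ge S_{i-1}+v_i$, and

$$\frac1{R_i}\le1-\frac{S_{i-1}}{S_i}\le1-\frac{R_{i-1}}{c'}\le\frac{c'}{4R_{i-1}}.$$

Thus, $R_i$ grows by a factor of at least $4/c'>1$ every two steps. For large $J$ this contradicts $R_i<4$. ∎

**Proof of the Price Theorem.** Part 3 of Theorem 3 with $\alpha=1/2$ shows that every factor above $r+1$ is achievable. With Claim 4 this gives Part 1. With Claim 5 it gives Part 2, since $2^{-r}\kappa\ge(4r+8)^{-(r+2)}$. Part 3 is Claim 7. ∎

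## 7. Concluding Remarks

The optimal outlier sets for different values of $k$ can be entirely unrelated, yet one path in the subset graph matches all their errors with a bounded factor in the number of removals. For the first principal component the best factor is 2, and it is attained asymptotically in randomized polynomial time. The results are worst case guarantees, and we have not evaluated the algorithm experimentally.

The exact value of $c_r$ remains open for $r\ge2$. Our bounds place $\log(1/(4-c_r))$ between constant multiples of $r^{1/3}$ and $r\log r$. The ranking in Claim 5 uses optimal subspaces, which can be obtained from $O(\log n)$ runs of the search in Ref. 1. For polynomial time rankings, the best factor proved here is $r+1$.

## References

1. S. Shah, B. He, C. Maung and H. Schweitzer, Computing robust principal components by A* search, *Int. J. Artificial Intelligence Tools* 27 (2018) 1860013.
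2. F. V. Fomin, P. A. Golovach, F. Panolan and K. Simonov, Refined complexity of PCA with outliers, arXiv:1905.04124 (2019).
3. A. Bhaskara and S. Kumar, Low rank approximation in the presence of outliers, arXiv:1804.10696 (2018).
4. A. Deshpande and R. Pratap, Subspace approximation with outliers, arXiv:2006.16573 (2020).
5. C. W. In, Y. Li, D. P. Woodruff and X. Wu, Robust sparsification via sensitivity, *ICML*, PMLR 267 (2025) 26446–26463.
6. M. Chrobak, C. Kenyon, J. Noga and N. E. Young, Oblivious medians via online bidding, arXiv:cs/0504103.
7. A. R. Karlin, M. S. Manasse, L. Rudolph and D. D. Sleator, Competitive snoopy caching, *Algorithmica* 3 (1988).
8. T. M. Cover and J. M. Van Campenhout, On the possible orderings in the measurement selection problem, *IEEE Trans. Systems, Man, and Cybernetics* 7 (1977).
9. K. Varadarajan and X. Xiao, On the sensitivity of shape fitting problems, arXiv:1209.4893 (2012).
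10. A. Maalouf, A. Statman and D. Feldman, Tight sensitivity bounds for smaller coresets, arXiv:1907.01433 (2019).
11. P. K. Agarwal, S. Har-Peled and H. Yu, Robust shape fitting via peeling and grating coresets, *Discrete & Computational Geometry* 39 (2008).
12. V. Madan, M. Singh, U. Tantipongpipat and W. Xie, Combinatorial algorithms for optimal design, *COLT* (2019).
13. A. Deshpande, L. Rademacher, S. Vempala and G. Wang, Matrix approximation and projective clustering via volume sampling, *Theory of Computing* 2 (2006).
14. H. Xu, C. Caramanis and S. Mannor, Principal component analysis with contaminated data: The high dimensional case, arXiv:1002.4658 (2010).
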